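# Tight Limits on Connected Dispersion for Oblivious, Error-Tolerant, Range-Only Agents with Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a planar swarm can spread when each oblivious agent chooses a step length from its current neighbor ranges and jumps in a uniformly random direction. Barel's rule for this setting keeps every visibility edge. Releasing redundant edges and tolerating range errors were left open. We prove a limit on all rules that tolerate errors, whether or not they release edges. Suppose that a rule keeps every connected configuration connected, with probability one, under range errors up to a fixed positive tolerance. Run it with errors of at most half that tolerance, or with none, and let $V$ be the visibility radius. Among the agents starting in any square of side $V$, the expected number that ever get farther than $2V$ from their starting points is bounded independently of the swarm size $n$. If the initial diameter is $\Delta_0$, the expected maximal increase in diameter is $O\big(V\sqrt{\log\min\{n,\,2+\Delta_0/V\}}\big)$. The constants depend only on the ratio of the tolerance to $V$. In particular, a swarm launched from a bounded region has bounded expected diameter, however many agents it contains. For small tolerances, Barel's rule with a safety margin attains the order $V\sqrt{\log n}$ from suitable initial configurations.

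## I. Introduction

A connected swarm of $n$ agents with visibility radius $V$ can have diameter $(n-1)V$. An agent that senses only distances, however, cannot tell which of its links hold the swarm together. Barel [1] therefore keeps all of them: each agent jumps in a random direction by half the margin left by its farthest neighbor. Under that rule, an initially complete visibility graph never exceeds diameter $V$.

The natural remedy, posed as an open problem in [1], is to release redundant edges safely. The same paper calls for rules that tolerate range errors. We ask how much dispersion a rule with both features can produce. We retain oblivious agents, uniformly random directions, and a connectivity guarantee from every connected configuration.

Such rules exist, but they jam. An edge close to the visibility limit freezes its endpoints, and frozen agents trap those that arrive later. A long journey is therefore unlikely for any one agent. This alone would allow a large swarm to send a small fraction of its agents far away. We prove that the *number* of agents that escape from any location stays bounded.

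We obtain the following results. The first two concern rules with a fixed positive tolerance, run with errors of at most half that tolerance, and their constants depend on the tolerance.

- The number of agents that start in a given square of side $V$ and ever get farther than $2V$ from their starting points has an exponential tail, uniformly in $n$ (Theorem 1).
- The increase in diameter has a Gaussian tail and mean $O\big(V\sqrt{\log\min\{n,2+\Delta_0/V\}}\big)$ (Theorem 2).
- From suitable initial configurations, the rule of [1], with a small safety margin or with none, gains $\Omega(V\sqrt{\log n})$ with high probability (Theorem 3).
- With exact ranges and no tolerance requirement, every rule that keeps a fixed spanning tree gains $O(V\sqrt{\log n})$ in expectation (Proposition 1). This covers the rule of [1] itself.

Thus, for a fixed small tolerance, releasing edges cannot improve the order of the largest possible gain. We make no claim about rules that release edges and rely on exact ranges.

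## II. Related Work

The closest work is [1]. It proves edge preservation, locking at distance exactly $V$, and convergence for two agents, and it studies the diameter of larger swarms by simulation. We use its drift identity for squared distance, and Lemma 1 extends its locking theorem to a band of distances.

Ando et al. keep all edges using relative positions [2]. Manor et al. use the same information to release edges outside the relative neighborhood graph [3]. Gordon et al. gather agents with crude distance sensing [4]. Kirkpatrick et al. exploit perception errors near the visibility threshold to prove an impossibility result for asynchronous convergence [5]. Castenow et al. exhibit configurations from which oblivious robots cannot form a longest line [6]. Lemma 1 is an indistinguishability argument of the kind used in [5], [6]. Those papers construct particular bad configurations, whereas our upper bounds apply to every initial configuration.

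Random walkers that stop once they find free space spread without bound as their number grows. Examples are internal diffusion-limited aggregation [7] and the dispersion processes of Cooper et al. [8]. Evaluating harmonic functions along the walks is a standard method in that area [9], and we use it in Lemma 7. Dependence between neighboring agents is handled with Finner's inequality [10].

## III. Model and Motion Rules

Choose units so that $V=1$. Agents $1,\dots,n$, with $n\ge2$, have positions $p_i(t)\in\mathbb R^2$. Two agents are neighbors if their distance is at most $1$. The resulting graph is connected at time $0$. Write $\Delta(t)=\max_{i,j}\|p_i(t)-p_j(t)\|$, and let $B(z,r)$ denote a closed disk.

In round $t$, agent $i$ receives one reading in $[0,1]$ for each neighbor. A *rule* computes a step length $r_i(t)\ge0$ as a measurable function of these readings and fresh private randomness. The function may depend on $i$ and $n$. All agents then move according to
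$$p_i(t+1)=p_i(t)+r_i(t)U_i(t).\tag{1}$$
Let $\mathcal F_t$ be the history up to and including the choice of the lengths $r_i(t)$. Given $\mathcal F_t$, the directions $U_i(t)$ are independent and uniform on the unit circle. The circle of radius $r_i(t)$ about $p_i(t)$ is the *landing circle* of agent $i$.

**Definition 1.** A rule is *$\varepsilon$-safe* if, from every connected configuration and for all readings within $\varepsilon$ of the true ranges, the next configuration is connected with probability one.

**Standing assumption.** Unless stated otherwise, $0<\eta\le1/10$, the rule is $2\eta$-safe, and the errors during the execution are at most $\eta$. They may depend on the past in any way and may all be zero. Positive constants $c,C$ depend only on $\eta$ and can change from line to line.

### A. Safe Rules Can Release Edges

Let an agent step by $0.6$ if it has exactly two readings, one in $[0.18,0.22]$ and one in $[0.33,0.37]$. Otherwise let it stay.

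This rule is $0.01$-safe. The two neighbors of a moving agent are adjacent, so the stationary agents form a connected graph. A triangle cannot have one short and one long side at every vertex. Each moving agent therefore has a stationary neighbor, and it lands within $0.98$ of that neighbor.

From a triangle with sides $0.2,0.2,0.35$, the long edge is lost with positive probability. Hence safe rules need not preserve edges.

## IV. Structural Consequences of Safety

Call an agent *locked* if it has a neighbor at a distance in $[1-\eta,1]$.

**Lemma 1 (Locking band).** Almost surely, all step lengths are at most $1-\eta$, and a locked agent never moves again.

*Proof.* Fix readings $s_1\le\dots\le s_k$ of agent $i$. Place $i$ at the origin of the horizontal axis and its neighbors at the points $-\max\{s_a,\eta\}$. Place the remaining agents at unit spacing to the left of these. This connected configuration can produce the given readings. If $r_i>1-\eta$, then with positive probability $i$ advances more than $1-\eta$ to the right while all other directions point into the left half-plane. This isolates $i$, so such a step has probability zero.

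If $i$ is locked, then $s_k\ge1-2\eta$. Modify the configuration by putting the $k$th neighbor at $1$ and the non-neighbors at $2,3,\dots$. The same readings are still possible. With positive probability, the directions of $i$ and the agents to its left point left, and all other directions point right. If $r_i>0$, this disconnects the graph. Thus both endpoints of a locking edge stay, and they remain locked. ∎

Apart from connectivity, Lemma 1 is the only property of the rule used in Theorems 1 and 2. Set
$$\delta=\eta/20,\qquad \rho=1-\eta/2,\qquad q=(\delta/\pi)^2.$$
An edge $ij$ of length $d$ is *exposed* in a round if $d+r_i+r_j>1$. Only exposed edges can be lost.

**Lemma 2 (Small targets).** Given $\mathcal F_t$, an agent lands within $\delta/2$ of any specified point of its landing circle with probability at least $q$. An exposed edge has its new length in $[1-\eta,1]$ with probability at least $q$.

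*Proof.* The first probability is at least $\delta/(2\pi)$.

For an exposed edge, Lemma 1 gives $d,r_i,r_j\le1-\eta$. Some choice of collinear moves gives new length at most $\max\{d,r_i,r_j\}$, and another gives length greater than $1$. By continuity, some pair of directions gives length $\rho$. Changing each angle by at most $\delta$ changes this length by at most $2\delta$. ∎

### A. Partners

Many agents may depend on the move of one common neighbor. The following bookkeeping limits this dependence. It is used only in the analysis.

Suppose that some agents are *enrolled* at stopping times and remain enrolled. Each enrolled agent $i$ has a neighbor $\pi(i)$ as its *partner*. It is either *single* or belongs to a *couple* of mutual partners. Newly enrolled agents are single. At each time we update the partners as follows.

1. Dissolve every couple whose members are no longer adjacent.
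2. Each single agent keeps its partner if that agent is still a neighbor, and otherwise selects any neighbor.
3. While two single agents are adjacent, make them a couple.

Over consecutive rounds in which its partner edge is never exposed, an agent changes partner at most once.

Single agents are pairwise more than $1$ apart, so at most five lie within distance $1$ of any point. Each direction $U_j$ therefore occurs in at most seven of the pairs $(U_i,U_{\pi(i)})$. If each $f_i\ge0$ is determined by $\mathcal F_t$ and this pair, Finner's inequality (Appendix A) gives
$$\mathbb E\Big[\prod_i f_i^{1/7}\,\Big|\,\mathcal F_t\Big]\le\prod_i\mathbb E[f_i\mid\mathcal F_t]^{1/7}.\tag{2}$$

**Lemma 3 (Product bound).** Let $Y_i(t)\ge0$ be adapted, equal to $1$ before agent $i$ is enrolled, and at most $1$ at enrollment. Suppose that from then on $Y_i(t+1)\le\widehat Y_i$, where $\widehat Y_i$ is determined by $\mathcal F_t,U_i(t),U_{\pi(i)}(t)$ and satisfies $\mathbb E[\widehat Y_i\mid\mathcal F_t]\le Y_i(t)$. Then
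$$\Pr\Big(\sup_t\prod_iY_i(t)\ge x\Big)\le x^{-1/7}.$$

*Proof.* By (2), $\prod_iY_i^{1/7}$ is a nonnegative supermartingale starting at most at $1$. Apply the maximal inequality. ∎

**Lemma 4 (Joint travel).** Suppose that labels $1,\dots,k$ are given to distinct agents at stopping times, possibly infinite. Consider the event that, at some time, every label $a$ has been given and its agent is at least $\ell_a$ from where it received the label. This event has probability at most $\prod_{a=1}^kCe^{-c\ell_a}$.

*Proof.* Enroll agents when they are labeled. Let $H=3/q$, and let $d_i$ be the distance from $i$ to its partner. Define
$$w_i=\begin{cases}1&\text{if $i$ is locked},\\ H-d_i^2&\text{if $i$ is unlocked and in a couple},\\ H+1-d_i^2&\text{if $i$ is unlocked and single}.\end{cases}$$
Forming a couple does not increase $w_i$. Let $d_i'$ be the new distance to the current partner. We bound the next weight by a variable $\widehat w_i$.

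- If $i$ is locked, take $\widehat w_i=1$. Here $r_i=0$.
- If $i$ is unlocked and its partner edge is not exposed, take $\widehat w_i=w_i+d_i^2-(d_i')^2$. Expanding the square, as in [1], gives conditional mean $w_i-r_i^2-r_{\pi(i)}^2$.
- Otherwise take $\widehat w_i=1$ if $d_i'\in[1-\eta,1]$, and $\widehat w_i=H+1$ if not. By Lemma 2, the conditional mean is at most $H-2\le w_i-r_i^2$.

With $\kappa^2=2/(H+1)$, all three cases give $\mathbb E[\widehat w_i\mid\mathcal F_t]\le w_ie^{-\kappa^2r_i^2/2}$. For a unit vector $v$, we also have $\mathbb E[e^{\kappa r_i\langle U_i,v\rangle}\mid\mathcal F_t]\le e^{\kappa^2r_i^2/2}$.

Fix a unit vector for each label, and let $v_i$ be the one given to agent $i$. Let $p_i^*$ be its enrollment position. By Cauchy–Schwarz, Lemma 3 applies to
$$Y_i=\Big(\frac{w_i}{H+1}\,e^{\kappa\langle p_i-p_i^*,\,v_i\rangle}\Big)^{1/2}.$$
A displacement of length at least $\ell_a$ has a component of at least $\ell_a/\sqrt2$ in one of the four axis directions. Since $w_i\ge1$, a union bound over the $4^k$ choices proves the claim. ∎

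## V. Stochastic Jamming

An agent can leave a point $y$ only when a thin annulus of radius about $\rho$ around $y$ is empty. We show that an annulus visited by many agents is very unlikely ever to be empty again. Some visitors will wander around it many times, and only boundedly many such laps can be made without risk.

Fix $y$ and put $\rho_\pm=\rho e^{\pm\delta}$, so that $\rho-\delta\le\rho_-<\rho_+\le\rho+\delta$. Let
$$A=\{z:\rho_-<\|z-y\|<\rho_+\}.$$
Its *core* consists of the points within $\delta/2$ of the circle $\|z-y\|=\rho$. Fix an integer $M$, and enroll the first $M$ agents to visit the core at their first visits, breaking ties by index.

Call two points *conjugate* if their distance lies in $[\rho_-,\rho_+]$. Since $5\delta\le\eta/2$,
$$\text{two agents that are respectively within $2\delta$ of two conjugate points are locked.}\tag{3}$$

Partition the plane into square *cells* of diameter $\delta$, and retain the $T\le C$ cells that meet $B(y,3)$. A point is *near* a cell if its distance from the cell is at most $\delta$. Define:

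- $\mathcal L_t$, the set of cells containing a locked agent at time $t$;
- $\mathcal W_t$, the set of cells occupied at some time $s\le t$ with $\mathcal L_s=\mathcal L_t$;
- $\sigma$, the first time at which a locked agent lies in $B(y,\rho_++1-\eta)$.

A round $t<\sigma$ is *quiet* unless $t+1=\sigma$. A round $t\ge\sigma$ is quiet if $(\mathcal L_{t+1},\mathcal W_{t+1})=(\mathcal L_t,\mathcal W_t)$. The set $\mathcal L_t$ only grows, and $\mathcal W_t$ only grows while $\mathcal L_t$ is constant. Hence at most $J=(T+1)^2$ rounds are not quiet.

The round-$t$ move of an enrolled agent located in $A$ is *risky* in either of two cases:

- $t<\sigma$ and its partner edge is exposed;
- $t\ge\sigma$ and its landing circle contains a point near no cell of $\mathcal W_t$.

Whether a move is risky is determined by $\mathcal F_t$. Let $R$ be the total number of risky moves made in quiet rounds.

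**Lemma 5 (Few risky moves).** $\Pr(R\ge x)\le Ce^{-cx}$.

*Proof.* By Lemmas 1 and 2, each risky move has an event of conditional probability at least $q$ that prevents the round from being quiet. In the first case the agent locks in $B(y,\rho_++1-\eta)$. In the second it lands in a cell outside $\mathcal W_t$. The event depends only on $U_i$ and $U_{\pi(i)}$. By (2), a round with $m$ risky moves is quiet with conditional probability at most $(1-q)^{m/7}$.

Consider a run of quiet rounds starting at time $0$ or just after a non-quiet round. Let $R'$ count its risky moves so far. The process $(1-q)^{-R'/7}$, set to zero when the run ends, is a supermartingale. The run thus contains at least $x$ risky moves with probability at most $(1-q)^{x/7}$. There are at most $J+1$ runs. ∎

Since $1-\eta<\rho_-$, a move from $A$ changes the polar angle about $y$ by less than $\pi/2$. We accumulate these changes as a real number. A *lap* of an agent is a time interval in which it stays in $A$ and its angle increases by at least $2\pi$. For any point $z$, a lap includes a position $p$ with $\langle p-y,z-y\rangle\le0$. Consequently,
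$$\text{every lap includes a position at distance at least $\rho_-$ from $z$.}\tag{4}$$

**Lemma 6 (Locking during a lap).** Suppose that a lap of an enrolled agent starts at or after time $\sigma$, all its rounds are quiet, and none of its moves is risky. Then the agent is locked at the end of the lap.

*Proof.* The sets $\mathcal L,\mathcal W$ are constant during the lap. Consider the closed disks bounded by the landing circles of its nonzero moves. Their union is connected and contains every position of the lap. Keep only the disks that are maximal under inclusion, and let $\Gamma$ be the union of their boundary circles.

Two intersecting disks, neither containing the other, have intersecting boundaries. Thus $\Gamma$ is connected. By (4), for every $z$ it contains a point at distance at least $\rho_-$ from $z$. The intermediate value theorem then shows that every point within $\rho_+$ of $\Gamma$ has a conjugate point on $\Gamma$.

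Let $\Gamma_1$ consist of the points of $\Gamma$ near a cell of $\mathcal L$, and $\Gamma_0$ of those near a cell of $\mathcal W\setminus\mathcal L$. These closed sets cover $\Gamma$ because no move is risky. Moreover,
$$\text{a point near a cell of $\mathcal L$ has no conjugate point in $\Gamma_0$.}\tag{5}$$
Indeed, each cell of $\mathcal W$ was occupied at a time when the cells containing locked agents were exactly those of $\mathcal L$. If (5) failed, then (3) would place a locked agent in a cell of $\mathcal W\setminus\mathcal L$ at such a time.

We next show that $\Gamma_1$ is nonempty. There is a locked agent at a point $a$ with $\|a-y\|\le\rho_++1-\eta$. Some move of the lap, from $p$ to $p'$, crosses the ray from $y$ through $a$ (any ray if $a=y$). Let $b$ be the point of this ray with $\|b-y\|=\|p'-y\|$. Then $\|b-p\|\le\|p'-p\|$, so $b$ lies in one of the disks. Also,
$$\|a-b\|\le\max\{\rho_+,\ \rho_++1-\eta-\rho_-\}=\rho_+.$$
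If $a$ is outside all the disks, the segment $ab$ meets $\Gamma$. If it is inside one, it is within $1-\eta$ of $\Gamma$. In both cases $a$ has a conjugate point on $\Gamma$, which lies in $\Gamma_1$ by (5).

If $\Gamma_0$ were also nonempty, connectedness would give a point $x\in\Gamma_0\cap\Gamma_1$. Take $x'\in\Gamma$ conjugate to $x$. By (5), $x'\in\Gamma_1$. Applying (5) to $x'$ gives $x\notin\Gamma_0$, a contradiction. Hence $\Gamma=\Gamma_1$.

The agent lands on $\Gamma$ at some time during the lap. Its position then has a conjugate point in $\Gamma_1$, so it is locked by (3). ∎

**Lemma 7 (A busy annulus stays occupied).** The probability that $A$ is empty at some time by which $M$ distinct agents have visited its core is at most $Ce^{-cM}$.

*Proof.* We construct a bounded submartingale for each enrolled agent $i$, starting at its enrollment.

*The agent's angle.* Let $\theta$ be its accumulated angle, initially $0$, and put $\lambda=\pi/(2\delta)$. Define
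$$g=e^{\lambda\theta}\cos\Big(\lambda\log\frac{\|p_i-y\|}{\rho}\Big)$$
until the agent first leaves $A$, and $g=0$ from then on. In the core, $|\log(\|p_i-y\|/\rho)|\le2\delta/3$, so initially $g\ge1/2$.

The disk bounded by a landing circle centered in $A$ avoids $y$, so the angle has a continuous branch on it. In complex notation, the displayed expression is the real part of $\exp(-\mathrm i\lambda\log((z-y)/\rho))$. It is harmonic, positive in $A$, and zero on $\partial A$. Its extension by zero is therefore subharmonic on a neighborhood of that disk, and $g$ is a submartingale.

*The partner's motion.* Let $N(t)$ be the sum of the displacements of the current partner over those rounds before $\min\{t,\sigma\}$ in which $i$ is enrolled and its move is not risky. This is a planar martingale. Let $\tau_0$ be the enrollment time, and let $\tau_{l+1}$ be the first $t>\tau_l$ with $\|N(t)-N(\tau_l)\|\ge\delta$. Set
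$$\phi(t)=1+\|N(t)\|^2-\sum_{l\ge0}\|N(\tau_{l+1}\wedge t)-N(\tau_l\wedge t)\|^2.$$
For $\tau_l\le t<\tau_{l+1}$, its next increment is $2\langle N(\tau_l),N(t+1)-N(t)\rangle$. Thus $\phi$ is a martingale starting at $1$.

Given $\mathcal F_t$, the next value of $g$ depends only on $U_i$, and that of $\phi$ only on $U_{\pi(i)}$. Hence $g\max\{\phi,0\}$ is a submartingale. Stop it at the first time $\zeta$ at which it equals zero or the agent has completed a risky move in a quiet round. Call the stopped process $X_i$.

*A uniform bound.* A risky move before $\sigma$ is immediately followed by time $\zeta$ or time $\sigma$. Up to $\zeta$, the rounds contributing to $N$ are therefore consecutive and involve at most two partners. Each stays in $B(y,3)$ while it contributes. Thus $\|N\|\le12$ and $\phi\le145$. Since $\phi>0$ before $\zeta$, at most $145/\delta^2$ of the times $\tau_1,\tau_2,\dots$ precede $\zeta$.

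Divide the trajectory into successive laps, each ending as soon as the angle has gained $2\pi$. Each gains at most $5\pi/2$. Among the laps completed before $\zeta$, at most $J$ contain a non-quiet round. The others contain no risky move. By Lemma 6, at most one of those starts at or after $\sigma$.

The remaining laps end before $\sigma$, and at most one contains a change of partner. Each of the rest contains some $\tau_l$ after its start. Otherwise the partner would stay within $\delta$ of a fixed point. The agent is unlocked before $\sigma$, so it would stay within $1-\eta+\delta<\rho_-$ of that point, contradicting (4).

Up to time $\zeta$ we therefore have
$$\theta\le\Theta:=\frac{5\pi}{2}\Big(J+3+\frac{145}{\delta^2}\Big),\qquad 0\le X_i\le K:=145e^{\lambda\Theta}.$$

*Combining the agents.* Lemma 3 applies to
$$Y_i(t)=\frac{2K-X_i(t)}{2K-X_i(\tau_0)}.$$
Since $X_i(\tau_0)\ge1/2$, we have $Y_i\ge e^{1/(4K)}$ when $X_i=0$, and $Y_i\ge\frac12e^{1/(4K)}$ in any case.

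Suppose that $A$ is empty at a time when $M$ agents are enrolled. All their processes have then stopped, and $X_i>0$ only for agents that made a risky move in a quiet round. Hence $\prod_iY_i\ge2^{-R}e^{M/(4K)}$. Either $R\ge M/(8K)$ or the product is at least $e^{M/(8K)}$. Lemmas 5 and 3 bound these two probabilities by $Ce^{-cM}$. ∎

Call agent $i$ a *traveler* if $\|p_i(t)-p_i(0)\|>2$ for some $t$.

**Theorem 1 (Bounded escape).** Run a $2\eta$-safe rule with errors at most $\eta$ from any connected configuration of any size. For every unit square $Q$, the number $F_Q$ of travelers starting in $Q$ satisfies
$$\Pr(F_Q\ge m)\le Ce^{-cm}.$$

*Proof.* Choose $T'\le C$ points such that every point within distance $2$ of $Q$ is within $\delta$ of one of them. For a traveler $i$ from $Q$, let $t_i$ be the first time its displacement exceeds $1$. The displacement is then at most $2$, so the agent moves again later and is unlocked at $t_i$.

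Assign it a chosen point $y$ within $\delta$ of $p_i(t_i)$. By (3), the annulus about $y$ is empty at time $t_i$. The agent started more than $1-\delta>\rho$ from $y$. In some round before $t_i$, its landing circle therefore met the circle $\|z-y\|=\rho$. Call such a move an *attempt* at $y$.

If $F_Q\ge m$, some chosen point $y$ is assigned to at least $m'=\lceil m/T'\rceil$ travelers. At the last of their times $t_i$, its annulus is empty and at least $m'$ distinct agents have completed an attempt.

For fixed $y$, order all agents' first attempts by round and index, and reveal their directions in that order. By Lemma 2, each lands in the core with conditional probability at least $q$. The probability that $m'$ first attempts occur and fewer than $qm'/2$ of them land in the core is at most $e^{-qm'/8}$. Apply Lemma 7 with $M=\lceil qm'/2\rceil$, and sum over the $T'$ points. ∎

## VI. Growth of the Diameter

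**Theorem 2 (Diameter bound).** Run a $2\eta$-safe rule with errors at most $\eta$ from any connected configuration. Let $\nu=\min\{n,(\Delta(0)+2)^2\}$. For all $x\ge0$,
$$\Pr\Big(\sup_t\Delta(t)>\Delta(0)+x\Big)\le C\nu e^{-cx^2}.$$
Consequently, $\mathbb E\sup_t\Delta(t)\le\Delta(0)+C\sqrt{\log\nu}$.

*Proof.* It suffices to treat $x=4L$ for large integers $L$. At most $\nu$ squares of the unit grid are initially occupied. By Theorem 1, except with probability $C\nu e^{-cL^2}$, each produces at most $L^2$ travelers.

Label a traveler when its displacement first exceeds $2$. Its label consists of its starting square and its rank among the travelers from that square, ordered by time and index. Its displacement when labeled is at most $3$.

If $\Delta(t)>\Delta(0)+4L$, some agent is more than $2L$ from every initial position, and $n>4L$. By connectivity, at least $L$ agents lie within distance $L$ of it. Choose $L$ of them. Let $\ell_1,\dots,\ell_L\ge L$ be the integer parts of their displacements, with $\ell_1$ smallest. The starting points of the first and the $a$th are at distance at most
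$$(\ell_1+1)+2L+(\ell_a+1)\le5\ell_a.$$

There are at most $\nu$ choices for the first starting square. Given it and $\ell_a$, there are at most $C\ell_a^2L^2$ choices for the $a$th label with rank at most $L^2$. Lemma 4, applied to each list of distinct labels with distances $\ell_a-3$, bounds the total probability by
$$\nu\Big(\sum_{\ell\ge L}C\ell^2L^2e^{-c\ell}\Big)^{L}\le\nu e^{-c'L^2}$$
for large $L$ and some $c'>0$ depending only on $\eta$. Integrating the tail gives the expectation bound. ∎

**Corollary 1.** Under the same assumptions, if the initial visibility graph is complete, then $\mathbb E\sup_t\Delta(t)\le C$ for every $n$.

*Proof.* Here $\Delta(0)\le1$ and $\nu\le9$. ∎

### A. A Matching Construction

Let $s_i^{\max}$ be the largest reading of agent $i$, and consider the rule
$$r_i=\tfrac12\max\{0,\ 1-2\eta-s_i^{\max}\}.\tag{6}$$
Under errors up to $2\eta$, its step is at most half the true margin of every incident edge. It therefore keeps all edges and is $2\eta$-safe. For $\eta=0$ it is the rule of [1].

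**Theorem 3 (Tightness).** There is an absolute constant $c_0>0$ with the following property. Let $0\le\eta\le1/200$. For every large $n$ there is a connected configuration from which rule (6), run with errors at most $\eta$, satisfies
$$\sup_t\Delta(t)\ge\Delta(0)+c_0\sqrt{\log n}$$
with probability $1-o(1)$.

*Proof.* Let $L=\lfloor\sqrt{(\ln n)/40}\rfloor$. Place agents at the vertices of a regular polygon with $2\lfloor n/4\rfloor$ unit sides and circumradius $P$. Choose $\lfloor n^{2/3}\rfloor$ vertices as *roots*, successive roots being $4L$ sides apart. For large $n$ they lie in a sector of angle at most $\pi/3$ and are pairwise more than $2L+1$ apart.

Attach to each root a chain of $L$ agents, directed radially outward with spacing $0.8$. Put all remaining agents at one polygon vertex that is not a root. Then $\Delta(0)=2P+0.8L$. Agents on the polygon never move. Each chain stays within $L$ of its root, so different chains never see each other.

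For one chain, use coordinates with the root at the origin and the first axis pointing outward. Put $b_t=0.8+t/(100L)$ for $0\le t\le5L$. Call the chain *good* at time $t$ if its $j$th agent, at $(x_j,y_j)$, satisfies
$$|x_j-jb_t|\le0.01,\qquad|y_j|\le0.11\qquad(1\le j\le L).$$
In a good chain, consecutive distances lie in $[0.78,0.9]$, and nonconsecutive agents are not adjacent. Every polygon vertex other than the root is at least $\sqrt{0.79^2+1}-0.11>1$ from the chain agents. Hence their step lengths lie in $[0.04,0.11]$.

The chain stays good if each agent's first coordinate changes by an amount in a prescribed interval of length $0.02$ inside $[-0.02,0.03]$, and its second coordinate changes with sign opposite to $y_j$ (either sign if $y_j=0$). These directions form an arc of probability at least $0.02/(2\pi\cdot0.11)>1/40$.

Select a subarc of probability exactly $1/40$. For agents in chains that are no longer good, select any arc of that probability. The events that the directions fall in the selected arcs are independent. Each chain has all $5L^2$ of its events occur with probability $40^{-5L^2}\ge n^{-1/2}$.

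With probability $1-o(1)$, some chain is therefore good at time $5L$. Its tip is then at least $2P+0.85L-0.01$ from the polygon vertex opposite its root. ∎

### B. Exact Ranges with Preserved Edges

The rule of [1] has no error tolerance, so Theorem 2 does not apply to it. The next bound shows that Theorem 3 is tight for that rule as well.

**Proposition 1.** In place of the standing assumption, suppose only that the agents follow (1) and almost surely keep the edges of a fixed spanning tree. Then $\mathbb E\sup_t\Delta(t)\le\Delta(0)+O(\sqrt{\log n})$, with an absolute constant.

*Proof.* Fix an agent $i$, a unit vector $v$, and $k=\max\{1,\lfloor\sqrt{\ln n}\rfloor\}\le n/2$. Take a rooted subtree with $2k$ vertices that contains $i$. Split it into pairs at tree distance at most $2$ by repeatedly removing a deepest leaf together with a sibling, or with its parent if it has no sibling.

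For a pair $ab$, let $w_{ab}=8-\|p_a-p_b\|^2\in[4,8]$. Its conditional mean after one round is
$$w_{ab}-r_a^2-r_b^2\le w_{ab}e^{-(r_a^2+r_b^2)/8}.$$
Let $Z$ be the sum of the displacements of the $2k$ agents along $v$. The pairs are disjoint, so the Cauchy–Schwarz argument of Lemma 4 shows that $e^{Z/4}\prod(w_{ab}/8)^{1/2}$ is a supermartingale starting at most at $1$.

If $i$ advances by $4k+x$ along $v$, every agent of the subtree advances by at least $x+2$. The probability that this ever happens is at most $2^{k/2}e^{-k(x+2)/2}\le e^{-kx/2}$. A union bound over all agents and the four axis directions bounds the expected largest advance by $4k+2(1+\ln4n)/k$. The diameter grows by at most $2\sqrt2$ times that advance. ∎

## VII. Discussion and Limitations

### A. Interpretation

Theorems 1 and 2 use only (1), connectivity, and the conclusions of Lemma 1. They therefore hold even for a central controller that knows every position and respects those constraints.

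They also hold for quantized sensors. Suppose that a $0$-safe rule reads the true ranges through a quantizer that is constant on $[0,\eta]$ and on $[1-\eta,1]$. The configurations in the proof of Lemma 1 leave the quantized readings unchanged, so the lemma remains valid.

The bounds suggest reading the simulations in [1] relative to the initial diameter. A straight path of $50$ agents at spacing $0.9V$ already has diameter $44.1V$, and the reported median final diameter for such paths is $44.23V$.

### B. Scope of the Assumptions

The constants are not optimized and grow rapidly as $\eta\to0$. Tightness refers to the order in $n$, for fixed $\eta$ and the most favorable initial configuration.

Lemma 1 requires oblivious agents and safety with probability one from every connected configuration. It does not cover agents with memory, rules designed only for particular starting configurations, or rules allowed a small probability of disconnection. The martingale arguments require a fresh uniform direction in each round.

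We leave open whether a $0$-safe rule with exact ranges can take a swarm of bounded initial diameter to a diameter that grows with $n$. By Theorem 2, such a rule cannot tolerate any fixed positive range error.

## VIII. Conclusion

Oblivious range-only agents moving in random directions can release some edges safely. If connectivity must be guaranteed from every connected configuration under a fixed error tolerance, the expected number of agents that escape from any location is nevertheless bounded, even when the readings happen to be exact. For small tolerances, the largest expected increase in diameter is of order $V\sqrt{\log n}$, and Barel's rule with a safety margin already attains it.

## Appendix A: Probability Tools

**Finner's inequality** [10]. Let $f_1,\dots,f_m\ge0$ be functions of finitely many independent random variables, each variable being an argument of at most $d$ of the functions. Then $\mathbb E\prod_if_i^{1/d}\le\prod_i(\mathbb Ef_i)^{1/d}$.

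**Maximal inequality** [11]. A nonnegative supermartingale with $Z_0\le1$ satisfies $\Pr(\sup_tZ_t\ge x)\le1/x$.

**Exponential bounds.** A mean-zero variable $X\in[-1,1]$ satisfies $\mathbb Ee^{sX}\le e^{s^2/2}$. If each of $m$ successive trials succeeds with conditional probability at least $q$, then fewer than $qm/2$ succeed with probability at most $e^{-qm/8}$.
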